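# $k$-PCA for (non-squared) Euclidean Distances: The Limits of Convex Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

A *$k$-subspace median* of $n$ points in $\mathbb R^d$ is a $k$-dimensional linear subspace with the smallest sum of distances to them. Greenhut and Feldman approximate it within a factor of $\sqrt d$ by rounding a convex program in the entries of the projection matrix. We prove that no choice of polynomially many variables does much better.

Represent subspaces by points of $\mathbb R^N$ in any way that is fixed before the input is seen, and minimize a sum of convex functions, one for each input point. The integrality gap is then $\Omega(\sqrt k/\log(Nk))$, whatever the functions and the constraints are. The bound is unconditional. It is tight up to the logarithm for every $k<d$.

We also treat sums of $z$th powers of distances, $1<z<2$. For hyperplanes, the best gap with polynomially many variables is $d^{(2-z)/\min\{2z,\,4-z\}}$, up to one logarithm. Fourth moments attain it, whereas the projection matrix does not.

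## 1 Introduction

Let $P=(p_i)_{i=1}^n$ be points in $\mathbb R^d$, let $1\le k<d$, and let $z\in[1,2)$. We study

$$\mathrm{opt}_z(P):=\min_S\sum_{i=1}^n \mathrm{dist}^z(p_i,S),$$

where $S$ ranges over the $k$-dimensional linear subspaces ($k$-subspaces) of $\mathbb R^d$. The case $z=1$ is the $k$-subspace median.

Greenhut and Feldman [9] represent $S$ by the projection matrix $X$ onto $S^\perp$, and solve

$$\min\Big\{\sum_{i=1}^n\|Xp_i\| \;:\; 0\preceq X\preceq I,\ \mathrm{trace}(X)=d-k\Big\}.\tag{1}$$

They round the solution to a subspace whose cost is at most $\sqrt d$ times the value of (1), and they suggest extending the technique to other $z$. An analysis of this kind cannot beat the *integrality gap*, which is the worst ratio between the true optimum and the value of the program.

**Why is a lower bound hard?** A bad input for (1) alone is easy to find: spread the points evenly over a sphere. But the technique leaves much freedom. One may add higher moments of $X$, Plücker coordinates, or discontinuous features of $S$, together with all the inequalities that they satisfy. Such additions can improve the gap by a power of $d$, as we show for every $1<z<2$. A lower bound for the technique has to handle all of them together.

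**Can a convex relaxation with more variables, or better ones, improve the exponent in the $\sqrt d$ factor?**

## 2 Related Work

**The case $z=1$.** Program (1) was introduced under the name REAPER by Lerman, McCoy, Tropp and Zhang [12], who gave conditions under which it recovers a planted subspace. The worst-case factor $\sqrt d$ is from [9]. We know of no earlier lower bound for this problem that covers general convex relaxations.

**The case $z\ge2$.** Deshpande, Tulsiani and Vishnoi [6] analyze a relaxation in the variable $X$ whose gap depends only on $z$. Our results show that no analogue of polynomial size exists for any $z\in[1,2)$.

**Hardness.** Clarkson and Woodruff [4] proved NP-hardness of approximation within $1+1/\mathrm{poly}(d)$. Bhattiprolu [2] recently proved hardness within $2^{\log^{1-\varepsilon}n}$ for $\ell_1\to\ell_2$ subspace distortion, unless NP has randomized quasi-polynomial algorithms. Distortion is the hyperplane median problem for the rows of a matrix with orthonormal columns. These results are conditional and apply to all algorithms. Ours is unconditional and has a tight polynomial factor, but applies to a class of relaxations.

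**Limits of convex methods.** V. Feldman, Guzmán and Vempala [7] bound the dimension of relaxations of SAT that use one convex function per clause. Ghosh [8] studies polynomial optimization on the sphere with arbitrary variables fixed in advance, and bounds the number of inequalities in linear relaxations.

The closest technique is due to Daniely, Linial and Shalev-Shwartz [5], in their lower bounds for learning halfspaces. They symmetrize over rotations, use spherical harmonics to pass to polynomials of low degree, and bound the derivatives of these polynomials. Lemma 6.2 and the way we use it follow their idea.

## 3 Our Contribution

The answer to the question of Section 1 is negative. We call a map from $k$-subspaces to $\mathbb R^N$ a *lift* of size $N$. Its *gap* is the integrality gap of the strongest relaxation in these variables that has one convex term per point; see Definition 4.1. Put

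$$\gamma(z):=\frac{2-z}{\min\{2z,\ 4-z\}} .$$

Thus $\gamma(1)=1/2$, and the formula changes at $z=4/3$. We prove the following.

1. For all $2\le k<d$ and $z\in[1,2)$, every lift of size $N$ has gap $\Omega\big(k^{\gamma(z)}/\log(Nk)\big)$, on an input of at most $4k$ points (Theorem 6.5).
2. For $z=1$ and all $k<d$, the gap of (1) is at most $\sqrt{k+1}$ (Proposition 7.1).
3. For $1<z<2$ and $k=d-1$, the lift $X\otimes X$ has gap at most $8d^{\gamma(z)}$ (Theorem 7.2). The lift $X$ has gap $\Omega(d^{1-z/2})$, which is larger by a power of $d$.

So for the median, (1) is optimal among relaxations of polynomial size up to a factor of $O(\log d)$. A gap of $k^{1/2-\varepsilon}$ requires $\exp(\Omega(k^\varepsilon))$ variables, and a constant gap requires $\exp(\Omega(\sqrt k))$.

**Novelty.** For $z=1$, the polynomial method applied to the natural isotropic input gives us only the exponent $1/3$. To reach $1/2$, we move the points far along one extra direction. A tiny tilt of a hyperplane then cancels its distance to any single point. At the scale of this tilt, every dual solution is nearly affine after averaging, and this limits it much more severely.

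**Scope.** We do not prove a lower bound for all polynomial-time algorithms. The model excludes programs whose shared variables are built from the input points, such as a hierarchy with a variable for each product of distances. For $1<z<2$ we prove tightness only for hyperplanes, and we make no claim about running time.

## 4 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm and $[n]:=\{1,\dots,n\}$. Hidden constants depend only on $z$.

**Definition 4.1 (lift, relaxation, gap).** A *lift* of size $N$ is an arbitrary map $\xi$ from the $k$-subspaces of $\mathbb R^d$ to $\mathbb R^N$. A *relaxation* of $P$ over $\xi$ is a program

$$\inf_{Y\in Q}\ \sum_{i=1}^n\phi_i(Y),$$

where $Q\subseteq\mathbb R^N$ is convex, each $\phi_i:Q\to\mathbb R$ is convex, and every $k$-subspace $S$ satisfies

$$\xi(S)\in Q,\qquad \phi_i(\xi(S))\le \mathrm{dist}^z(p_i,S)\quad\text{for all } i\in[n].$$

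Let $\mathrm{rel}_\xi(P)$ be the supremum of the values of these programs, so that $0\le \mathrm{rel}_\xi(P)\le\mathrm{opt}_z(P)$. The *gap* of $\xi$ is the supremum of $\mathrm{opt}_z(P)/\mathrm{rel}_\xi(P)$ over inputs with $\mathrm{opt}_z(P)>0$.

Only $\xi$ is fixed in advance. The set $Q$ and the functions $\phi_i$ may depend on all of $P$, and need not be efficiently computable. Variables that belong to a single point, such as the $y_i$ of [9], can be minimized out and are not counted. Program (1) is a relaxation with $N=d^2$. Choosing among $m$ lifts after seeing the input is covered by their concatenation, which has size $mN$.

**Hyperplanes.** Put $\ell:=k+1$ and $H:=k^{1-z/2}$. Fix a copy of $\mathbb R^\ell$ in $\mathbb R^d$, with unit sphere $\mathbb S$. For $x\in\mathbb S$, let $x^\perp$ be its orthogonal complement in $\mathbb R^\ell$, which is a $k$-subspace. If $P\subseteq\mathbb R^\ell$, then projecting a subspace onto $\mathbb R^\ell$ does not increase its distance to any $p_i$. Hence

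$$\mathrm{opt}_z(P)=\min_{x\in\mathbb S}\mathrm{cost}(x),\qquad \mathrm{cost}(x):=\sum_{i=1}^n|\langle p_i,x\rangle|^z .$$

**Slices.** A *frame* is a matrix $B\in\mathbb R^{\ell\times r}$ with orthonormal columns, where $r\in\{1,2\}$. For a continuous $f:\mathbb S\to\mathbb R$ and $s\in\mathbb R^r$ with $\|s\|\le1$, define

$$A_Bf(s):=\mathbb E_\theta\, f\big(Bs+\sqrt{1-\|s\|^2}\,\theta\big),$$

where $\theta$ is a uniform unit vector orthogonal to the columns of $B$. This is the average of $f$ over the slice $\{x\in\mathbb S: B^Tx=s\}$. We put $J:=[-1/4,1/4]$.

**Classical tools.**

- *Kashin's theorem* [11]. There is an absolute $\kappa\in(0,1]$ such that every $\mathbb R^m$ has two orthonormal bases whose union $a_1,\dots,a_{2m}$ satisfies $\sum_i|\langle a_i,u\rangle|\ge\kappa\sqrt m\,\|u\|$ for all $u$. We call this union a *Kashin system*.
- *Lewis' theorem* [13]. If nonzero points $p_1,\dots,p_n$ span $\mathbb R^d$, then there are a positive definite matrix $L$, unit vectors $u_i$ and weights $c_i>0$ with $p_i=c_i^{1/z}Lu_i$ and $\sum_ic_iu_iu_i^T=I$.
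- *Bernstein's inequality.* If a univariate polynomial $\psi$ of degree at most $D$ satisfies $|\psi|\le K$ on $J$, then $|\psi^{(j)}|=O(D^jK)$ on $[-1/8,1/8]$ for $j\le4$.

## 5 Main Construction

We build two inputs and rotate each one against the given lift. The stretched input is used for $z\le4/3$, and the isotropic one for $z\ge4/3$.

> **Construction 1.**
>
> **Input:** A lift $\xi$ of size $N$, an integer $k\ge2$, a power $z\in[1,2)$, and a type.
>
> **Output:** At most $4k$ points in $\mathbb R^\ell$.
>
> 1. If the type is *isotropic*, let $p_1,\dots,p_n$ be a Kashin system in $\mathbb R^\ell$, where $n:=2\ell$. Set $B_i:=p_i$ and $\Delta:=1$.
> 2. If the type is *stretched*, fix $e\in\mathbb S$ and a Kashin system $a_1,\dots,a_{2k}$ in $e^\perp$. Set $a_{2k+i}:=-a_i$, $n:=4k$ and $M:=k^{5/(2-z)}$. Set $p_i:=a_i+Me$, $B_i:=[a_i\mid e]$ and $\Delta:=2M$.
> 3. Let $\mathcal F$ be the function space of Lemma 6.1 for $\xi$, $n$ and $\Delta$.
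> 4. Let $R$ be the orthogonal matrix of Lemma 6.2 for $\mathcal F$, the frames $B_i$, and $\varepsilon:=1/(kn\Delta^z)$. If the degree $D$ in that lemma exceeds $k$, set $R:=I$.
> 5. Return $(Rp_i)_{i=1}^n$.

### 5.1 Construction overview

Take $z=1$. Both inputs have optimum $\Theta(\sqrt k)$. By duality, a relaxation of value $v$ supplies functions $f_i(x)\le|\langle p_i,x\rangle|$ that sum to about $v$. They lie in a space of dimension $N+1$ that was fixed before the rotation. After the rotation, their slice averages are close to polynomials of degree $D=O(\log(Nk))$.

For the stretched input, write $t=\langle a_i,x\rangle$ and $y=\langle e,x\rangle$. The distance from $p_i$ to $x^\perp$ is $|t+My|$, which has a kink at $y=-t/M$. At that scale the polynomial is nearly affine in $My$, with some slope $w(t)$. Since it stays below the kink, its value at $y=0$ is at most about $t\,w(t)$, and $|w|=O(1)$.

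To certify the true optimum, $w(t)$ would have to imitate $\mathrm{sign}(t)$ at the typical scale $|t|\approx1/\sqrt k$. A bounded polynomial of degree $D$ can do this only at scale $1/D$. Each point therefore contributes $O(D/k)$, and $v=O(D)$.

## 6 Proof of the Lower Bound

We first replace a relaxation by smooth functions from a small linear space. No regularity of $\xi$ is needed.

**Lemma 6.1 (dual functions).** Let $\xi$ be a lift of size $N$, and let $n,\Delta\ge1$. There is a linear space $\mathcal F\subseteq C^\infty(\mathbb S)$ of dimension at most $N+1$ with the following property. For every input $P\subseteq\mathbb R^\ell$ of $n$ points of norm at most $\Delta$, there are $f_1,\dots,f_n\in\mathcal F$ and $v\ge\max\{0,\mathrm{rel}_\xi(P)-1\}$ such that, for all $x\in\mathbb S$,

$$f_i(x)\le|\langle p_i,x\rangle|^z,\qquad \sum_{i=1}^nf_i(x)=v,\qquad |f_i(x)|\le\mathrm{cost}(x).\tag{2}$$

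*Proof.* Cover $\mathbb S$ by open balls of radius $1/(2n\Delta^2)$ with centers in a finite set $\mathcal N\subseteq\mathbb S$. Let $(\pi_u)_{u\in\mathcal N}$ be a smooth partition of unity subordinate to this cover, and set

$$\mathcal F:=\Big\{\sum_{u\in\mathcal N} g(\xi(u^\perp))\,\pi_u \;:\; g:\mathbb R^N\to\mathbb R\text{ is affine}\Big\}.$$

Given $P$, consider the following linear program in $Y\in\mathbb R^N$ and probability vectors $\nu_1,\dots,\nu_n$ on $\mathcal N$:

$$\min\ \sum_i\mathbb E_{u\sim\nu_i}|\langle p_i,u\rangle|^z\qquad\text{s.t.}\qquad \mathbb E_{u\sim\nu_i}\,\xi(u^\perp)=Y\quad\text{for all }i\in[n].$$

It is feasible and bounded; let $v_0$ be its value. For every relaxation and every feasible solution, convexity gives $Y\in Q$ and $\phi_i(Y)\le\mathbb E_{\nu_i}|\langle p_i,u\rangle|^z$. Hence $v_0\ge\mathrm{rel}_\xi(P)$.

By linear programming duality, there are affine functions $g_i$ on $\mathbb R^N$ with $\sum_ig_i\equiv v_0$ and $g_i(\xi(u^\perp))\le|\langle p_i,u\rangle|^z$ for all $u\in\mathcal N$. If $v_0<1$, take $f_i:=0$ and $v:=0$. Otherwise take

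$$f_i:=\sum_{u\in\mathcal N} g_i(\xi(u^\perp))\,\pi_u-\frac1n,\qquad v:=v_0-1 .$$

The first claim in (2) holds because $|\langle p_i,\cdot\rangle|^z$ is $2\Delta^2$-Lipschitz on $\mathbb S$. The second holds because $\sum_u\pi_u=1$. The third follows from $f_i\le\mathrm{cost}$ and $f_i=v-\sum_{j\ne i}f_j\ge-\mathrm{cost}$. $\square$

Next we show that one rotation makes the slice averages of all the functions in $\mathcal F$ nearly polynomial. The facts (H1)–(H3) about spherical harmonics are stated in Appendix A.

**Lemma 6.2 (polynomial slices).** There is an absolute constant $C$ with the following property. Let $\mathcal F\subseteq C^\infty(\mathbb S)$ be a linear space of dimension $m\ge1$, let $B_1,\dots,B_n\in\mathbb R^{\ell\times r}$ be frames, and let $\varepsilon\in(0,1/2)$. Suppose that $D:=\lceil C\log(mn/\varepsilon)\rceil\le k$. Then there is an orthogonal matrix $R$ such that, for every $i\in[n]$ and $f\in\mathcal F$, some polynomial $\psi$ of degree at most $D$ satisfies

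$$|A_{RB_i}f-\psi|\le\varepsilon\|f\|_\infty\quad\text{on }J^r .$$

*Proof.* Let $h$ be a spherical harmonic of degree $j$. Then $A_Bh$ is a polynomial of degree at most $j$ in $s$, because the terms that are odd in $\theta$ average to zero. We show that this polynomial is small when $j>D$ and $B$ is a uniformly random frame.

Fix $s\in J^r$, so $\|s\|^2\le1/8$. Given $B$, draw $x$ and $x'$ independently from the slice $B^Tx=s$. The law of $(x,x')$ is invariant under orthogonal maps, and

$$\tau:=\langle x,x'\rangle=\|s\|^2+(1-\|s\|^2)\eta,$$

where $\eta$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{\ell-r}$. Let $\omega$ be a coordinate of an independent uniform unit vector in $\mathbb R^{\ell-1}$, and put $U:=(1-\tau^2)(1-\omega^2)$. Then

$$\mathbb E_B\,(A_Bh(s))^2=\mathbb E\,h(x)h(x')=\|h\|_2^2\ \mathbb E\,G_j(\tau)\le\|h\|_2^2\ \mathbb E\,(1-U)^{j/2},\tag{3}$$

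where the second equality is by (H2) and the inequality is by (H3).

We have $1-\tau^2\ge1-|\tau|\ge\frac78(1-|\eta|)\ge\frac13(1-\eta^2)$. Let $a:=\lfloor D/6\rfloor$. For large $C$ we have $a\ge8$ and $3a\le\ell-3$. If $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^b$, then $1-\zeta^2$ has the law $\mathrm{Beta}(\frac{b-1}2,\frac12)$. For $b\ge\ell-2$ this gives

$$\mathbb E(1-\zeta^2)^{-a}=\prod_{i=1}^a\frac{b-2i}{b-1-2i}\le\Big(1+\frac1a\Big)^a\le3 .$$

Hence $\mathbb E\,U^{-a}\le9\cdot3^a$. Also $(1-U)^{j/2}\le \exp(-jU/2)\le(a/(jU))^a$. So for $j>D$, (3) yields

$$\mathbb E_B\,(A_Bh(s))^2\le9\,(3a/j)^a\,\|h\|_2^2\le9\cdot2^{-a}(D/j)^8\,\|h\|_2^2.\tag{4}$$

Every polynomial $\psi$ of degree at most $j$ satisfies

$$\max_{J^r}\psi^2\le(j+1)^{4}\ \mathbb E_{s\in J^r}\,\psi(s)^2.\tag{5}$$

To see this, expand $\psi$ in products of Legendre polynomials, and apply Cauchy–Schwarz with $\sum_{i=0}^j(2i+1)=(j+1)^2$ and $r\le2$.

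Let $g_1,\dots,g_m$ be an $L_2$-orthonormal basis of $\mathcal F$, and let $g_{b,j}$ be the harmonic component of $g_b$ of degree $j$. Define

$$Z_j(B):=\Big(\sum_{b=1}^m\max_{J^r}\,(A_Bg_{b,j})^2\Big)^{1/2}.$$

By (4), (5) and Jensen's inequality,

$$\mathbb E_B\sum_{j>D}Z_j(B)\le3\sqrt m\,2^{-a/2}\sum_{j>D}(j+1)^2(D/j)^4\le12\sqrt m\,2^{-a/2}D^3\le\frac\varepsilon n,$$

where the last inequality holds for large $C$. For a uniformly random orthogonal $R$, each $RB_i$ is a uniform frame. So some $R$ satisfies $\sum_i\sum_{j>D}Z_j(RB_i)\le\varepsilon$.

Fix this $R$, and let $f\in\mathcal F$ have harmonic components $f^{(j)}$. By Cauchy–Schwarz, $|A_{RB_i}f^{(j)}|\le\|f\|_2\,Z_j(RB_i)$ on $J^r$. By (H1) and $\|f\|_2\le\|f\|_\infty$, the polynomial $\psi:=\sum_{j\le D}A_{RB_i}f^{(j)}$ is as required. $\square$

We now analyze Construction 1. For both types, $D=O(\log(Nk))$. If $D>k$, the factors claimed in the next two propositions are $O(1)$, and the claims follow from $\mathrm{rel}_\xi\le\mathrm{opt}_z$. We therefore assume $D\le k$.

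We keep the names $p_i,a_i,e,B_i$ for the rotated objects. The space $\mathcal F$ does not depend on the input, so Lemma 6.1 applies to the rotated points and gives $f_1,\dots,f_n$ and $v$. By (2), $\|f_i\|_\infty\le n\Delta^z$. The choice of $\varepsilon$ then ensures that

$$A_{B_i}f_i\text{ is within }1/k\text{ of a polynomial of degree at most }D\text{ on }J^r.\tag{6}$$

**Proposition 6.3 (stretched input).** The stretched input satisfies $\mathrm{opt}_z(P)>0$ and

$$\mathrm{opt}_z(P)\ge\Omega\Big(\frac{k^{(2-z)/(2z)}}{\log(Nk)}\Big)\cdot\mathrm{rel}_\xi(P).$$

*Proof.* Write $x\in\mathbb S$ as $u+ye$ with $u\perp e$. Since $|\alpha+\beta|+|\alpha-\beta|\ge|\alpha|+|\beta|$,

$$\sum_{i=1}^{4k}|\langle p_i,x\rangle|\ge\sum_{i=1}^{2k}\big(|\langle a_i,u\rangle|+M|y|\big)\ge\kappa\sqrt k\,(\|u\|+|y|)\ge\kappa\sqrt k .$$

By Hölder's inequality, $\mathrm{opt}_z(P)\ge(4k)^{1-z}(\kappa\sqrt k)^z=\Omega(H)$. On the equator $y=0$ we have $\sum_i\langle p_i,x\rangle^2=4$, and Hölder's inequality gives $\mathrm{cost}(x)\le4H$.

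Fix $i$, and let $F:=A_{B_i}f_i$. By (2),

$$F(t,y)\le|t+My|^z,\qquad F(t,0)\ge-4H,\qquad |F|=O(kM^z).\tag{7}$$

Let $\psi(t,y)$ be the polynomial from (6). Define $w(t):=\frac1M\,\partial_y\psi(t,0)$, a polynomial of degree at most $D$. Put $T:=H^{1/z}$, so $1\le T\le\sqrt k$ and $T/M\le1/8$.

Bernstein's inequality in the variable $y$ gives $|\partial_y^2\psi|=O(D^2kM^z)$ for $t\in J$ and $|y|\le1/8$. For $|y|\le T/M$, the remainder in the first-order Taylor expansion of $\psi(t,\cdot)$ at $0$ is therefore

$$O(D^2kM^z\cdot T^2/M^2)=O(k^4M^{z-2})=O(1/k).$$

Together with (6), this shows that

$$F(t,b/M)=F(t,0)+b\,w(t)+O(1/k)\qquad\text{for all }t\in J,\ |b|\le T.\tag{8}$$

We use (8) twice. First take $b=\pm T$, with the sign of $w(t)$. By (7),

$$T\,|w(t)|\le(2T)^z+4H+O(1/k)=O(H).$$

Thus $|w|=O(H/T)$ on $J$, and Bernstein's inequality gives $|w'|=O(DH/T)$ on $[-1/8,1/8]$.

Next take $b=-t$. The left side of (8) is then at most $0$, by (7). So for $|t|\le1/8$,

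$$F(t,0)\le t\,w(t)+O(1/k)\le t\,w(0)+O(DH/T)\,t^2+O(1/k).\tag{9}$$

For $|t|>1/8$, (7) gives $F(t,0)\le1\le64t^2$.

Let $u$ be uniform on the equator, and let $t:=\langle a_i,u\rangle$. This variable is symmetric, so the term $t\,w(0)$ averages to zero over $|t|\le1/8$. Since $\mathbb E\,t^2=1/k$, we obtain

$$\mathbb E\,f_i(u)=\mathbb E\,F(t,0)\le O\Big(\frac{DH}{Tk}\Big).$$

The law of $u$ does not depend on $i$. Summing over the $4k$ points and using (2) gives $v=O(DH/T)$. Hence $\mathrm{rel}_\xi(P)\le v+1=O(DH/T)$. The claim follows from $\mathrm{opt}_z(P)=\Omega(H)$ and $T=k^{(2-z)/(2z)}$. $\square$

**Proposition 6.4 (isotropic input).** The isotropic input satisfies $\mathrm{opt}_z(P)>0$ and

$$\mathrm{opt}_z(P)\ge\Omega\bigg(\Big(\frac{k}{\log^4(Nk)}\Big)^{(2-z)/(4-z)}\bigg)\cdot\mathrm{rel}_\xi(P).$$

*Proof.* By Kashin's theorem and Hölder's inequality, $\Omega(H)\le\mathrm{cost}(x)\le4H$ on $\mathbb S$. Put $\Gamma:=D^4H$ and $\sigma:=\frac18\Gamma^{-1/(4-z)}$, so that $\Gamma\le\sigma^{z-4}$. We claim that $v=O(\sigma^{z-2})$.

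If $\sigma^2<1/\ell$, then $v\le4H\le4\sigma^{z-2}$. So assume $\sigma^2\ge1/\ell$.

Fix $i$, let $F:=A_{B_i}f_i$, and let $\bar\psi$ be the even part of the polynomial from (6). By (2), $\bar\psi(t)\le|t|^z+1/k$ and $|\bar\psi|=O(H)$ on $J$. By Bernstein's inequality and Taylor's theorem, there is an affine function $\lambda$ with

$$\bar\psi(t)=\lambda(t^2)+O(\Gamma t^4)\qquad\text{for }|t|\le1/8 .$$

Taking $t=0$ gives $\lambda(0)\le1/k$. Taking $t=\sigma$ gives $\lambda(\sigma^2)\le1/k+O(\sigma^z)$. Interpolating between these two values,

$$\lambda(s)\le1/k+O(\sigma^{z-2}/\ell)\qquad\text{for }0\le s\le1/\ell.\tag{10}$$

Let $x$ be uniform on $\mathbb S$, and let $t:=\langle p_i,x\rangle$. Conditioned on $|t|\le1/8$, this variable is symmetric, with second moment at most $1/\ell$ and fourth moment at most $3/\ell^2$. Hence

$$\mathbb E\big[F(t)\ \big|\ |t|\le1/8\big]\le\frac2k+O\Big(\frac{\sigma^{z-2}}\ell\Big)+O\Big(\frac\Gamma{\ell^2}\Big)=O\Big(\frac{\sigma^{z-2}}k\Big),$$

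where the inequality is by (6) and (10), and the equality uses $\Gamma/\ell\le\Gamma\sigma^2\le\sigma^{z-2}$. The event $|t|>1/8$ contributes at most $64\,\mathbb E\,t^2=64/\ell$ to $\mathbb E\,F(t)$. Summing $\mathbb E\,f_i(x)=\mathbb E\,F(t)$ over the $2\ell$ points proves the claim.

It follows that $\mathrm{rel}_\xi(P)=O\big((D^4H)^{(2-z)/(4-z)}\big)$. The proposition follows from $\mathrm{opt}_z(P)=\Omega(H)$ and $H^{2/(4-z)}=k^{(2-z)/(4-z)}$. $\square$

Every rotation of the isotropic input consists of unit vectors with $\sum_ip_ip_i^T=2I_\ell$. So Proposition 6.4 holds even if the lift may depend on this matrix or on the Lewis weights. Preconditioning of this kind cannot avoid a polynomial gap.

**Theorem 6.5 (lower bound).** Let $2\le k<d$ and $z\in[1,2)$. Every lift of size $N$ has gap $\Omega\big(k^{\gamma(z)}/\log(Nk)\big)$, on an input of at most $4k$ points.

*Proof.* For $z\le4/3$ this is Proposition 6.3. For $z\ge4/3$ it follows from Proposition 6.4, since then $4(2-z)/(4-z)\le1$. $\square$

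## 7 Tightness

For $z=1$, a short refinement of the analysis in [9] replaces $d$ by $k+1$.

**Proposition 7.1.** Let $1\le k<d$. Every feasible $X$ in (1) satisfies $\mathrm{opt}_1(P)\le\sqrt{k+1}\,\sum_i\|Xp_i\|$.

*Proof.* Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $X$, and put $\mu_j:=\min\{1,(k+1)\lambda_j^2\}$. We claim that $\sum_j\mu_j\ge d-k$.

Let $m$ be the number of indices with $\mu_j<1$. The claim is clear if $m\le k$. Otherwise the eigenvalues at these indices sum to at least $m-k$. By Cauchy–Schwarz, the corresponding $\mu_j$ sum to at least $(k+1)(m-k)^2/m\ge m-k$, which proves the claim.

Scale $\mu$ down until its sum is $d-k$. The result is a convex combination of binary vectors with $d-k$ ones. Draw a vector from this combination, and let $S$ be spanned by the eigenvectors at its zeros. Then $\mathbb E\,\mathrm{dist}^2(p,S)\le(k+1)\|Xp\|^2$ for every $p$. Apply Jensen's inequality and sum over $P$. $\square$

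For $1<z<2$ the variables $X$ are no longer the best ones. Take $d=\ell$ and the isotropic input. For each $i$, the matrix $I/d$ is the average of $xx^T$ over an orthonormal basis that contains $p_i$. Every relaxation over the lift $X$ therefore has $\phi_i(I/d)\le1/d$, and value at most $2$. Its gap is $\Omega(d^{1-z/2})$, and $1-z/2>\gamma(z)$.

Fourth moments do better. The proof averages two lower bounds on the cost, one that loses a fourth-moment term and one that gains it. The second uses test directions derived from the input points. This idea appears in the sparse recovery method of Spielman, Wang and Wright [14], and in the work of Hopkins and Tiegel [10] on $2\to q$ norms.

**Theorem 7.2 (fourth moments).** Let $1<z<2$ and $k=d-1$. The lift $\xi(x^\perp):=x^{\otimes4}$ has gap at most $8d^{\gamma(z)}$.

*Proof.* Discard the zero points and scale so that $\mathrm{opt}_z(P)=1$. On $\mathbb S$, every even polynomial of degree at most $4$ is a linear function of $x^{\otimes4}$. It suffices to find such polynomials with

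$$f_j(x)\le|\langle p_j,x\rangle|^z,\qquad\sum_jf_j(x)\ge d^{-\gamma(z)}/8\qquad\text{for all }x\in\mathbb S.$$

They then form a relaxation on the convex hull of the lifted points, of value at least $d^{-\gamma(z)}/8$.

Let $q:=z/(z-1)>2$ and $K:=d^{1/z-1/2}$. Take $L,u_i,c_i$ from Lewis' theorem, so $\sum_ic_i=d$. For $x\in\mathbb S$, Hölder's inequality gives

$$1\le\sum_ic_i|\langle u_i,Lx\rangle|^z\le d^{1-z/2}\|Lx\|^z .$$

Hence the operator norm of $L^{-1}$ is at most $K$. Put $b_i:=L^{-1}u_i/K$ and $t_i:=\langle b_i,x\rangle$. From $\sum_ic_iu_iu_i^T=I$ we get

$$\|b_i\|\le1,\qquad\sum_ic_it_i^2\le1,\qquad\sum_ic_i^{1/q}\,t_i\,\langle p_i,x\rangle=\frac{\langle L^{-1}x,Lx\rangle}K=\frac1K.\tag{11}$$

*The first bound.* Let $\beta:=d^{-\gamma(z)}/2$. We claim that

$$(\beta K|t|)^q\le\beta t^2/2+t^4\qquad\text{for }|t|\le1.\tag{12}$$

If $z\le4/3$, then $q\ge4$ and $\beta K=1/2$, so (12) holds.

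If $z>4/3$, let $\vartheta:=2-q/2\in(0,1)$. The identity $q+z=qz$ gives $K^q=d^{\gamma(z)(q-\vartheta)}$. Hence $(\beta K)^q=2^{\vartheta-q}\beta^\vartheta\le(\beta/2)^\vartheta$. The left side of (12) is thus at most $(\beta t^2/2)^\vartheta(t^4)^{1-\vartheta}$, and the weighted AM–GM inequality proves (12).

Define

$$h_j(x):=\beta Kc_j^{1/q}\,t_j\,\langle p_j,x\rangle-c_j\big(\beta t_j^2/2+t_j^4\big).$$

By (12) and the inequality $ab\le|a|^z+|b|^q$, we have $h_j(x)\le|\langle p_j,x\rangle|^z$. By (11),

$$\sum_jh_j(x)\ge\frac\beta2-\sum_ic_it_i^4.\tag{13}$$

*The second bound.* Since $\mathrm{opt}_z(P)=1$, every $x\in\mathbb R^d$ satisfies $|\langle b_i,x\rangle|\le\|x\|\le(\sum_j|\langle p_j,x\rangle|^z)^{1/z}$. By the Hahn–Banach theorem, there are numbers $w_{ij}$ with $b_i=\sum_jw_{ij}p_j$ and $\sum_j|w_{ij}|^q\le1$. Define

$$g_j(x):=\sum_ic_it_i^2\Big(z\,t_iw_{ij}\langle p_j,x\rangle-(z-1)\,t_i^2|w_{ij}|^q\Big).$$

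Young's inequality states that $z\,ab-(z-1)|b|^q\le|a|^z$. Since $|t_i|^q\le t_i^2$, each expression in the large parentheses is at most $|\langle p_j,x\rangle|^z$. By (11), $g_j(x)\le|\langle p_j,x\rangle|^z$ as well. Moreover,

$$\sum_jg_j(x)\ge\sum_ic_it_i^2\big(zt_i^2-(z-1)t_i^2\big)=\sum_ic_it_i^4.\tag{14}$$

The polynomials $f_j:=(h_j+g_j)/2$ are even and have degree at most $4$. By (13) and (14), their sum is at least $\beta/4=d^{-\gamma(z)}/8$. $\square$

**The dependence on $N$.** Some loss in $N$ is unavoidable in Theorem 6.5. This follows from approximating the ball by a polytope, as in Brieden et al. [3].

Let $z=1$, $k=d-1$ and $s\in[d]$. Split the coordinates into $\lceil d/s\rceil$ blocks of size at most $s$, and take a $\frac12$-net of the unit sphere of each block. This gives at most $d\,5^s$ unit vectors $v_j$. Every hyperplane has a unit normal $x$ and an index $j$ with $\langle v_j,x\rangle=\Omega(\sqrt{s/d})$. Lift it to $e_j\otimes x$, where $e_j$ is the $j$th standard basis vector.

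If $\mathrm{opt}_1(P)=1$, we may write $v_j=\sum_iw_{ji}p_i$ with $|w_{ji}|\le1$, as above. The functions $w_{ji}\langle p_i,x\rangle$ are linear in the lift, are at most $|\langle p_i,x\rangle|$, and sum over $i$ to $\langle v_j,x\rangle$. So this lift has size at most $d^25^s$ and gap $O(\sqrt{d/s})$.

Combining Theorem 6.5, Proposition 7.1 and Theorem 7.2 gives our main result.

**Corollary 7.3 (optimal gap).** Fix $A\ge4$, and consider the smallest gap of a lift of size at most $d^A$. The following bounds hold with constants that depend only on $A$ and $z$.

1. For the $k$-subspace median, with any $2\le k<d$, it lies between $\Omega(\sqrt k/\log d)$ and $\sqrt{k+1}$.
2. For $1<z<2$ and $k=d-1\ge2$, it lies between $\Omega(d^{\gamma(z)}/\log d)$ and $8d^{\gamma(z)}$.

## Appendix A: Spherical Harmonics

We use the uniform probability measure on the unit sphere $\mathbb S\subseteq\mathbb R^\ell$, where $\ell\ge3$. A spherical harmonic of degree $j$ is the restriction to $\mathbb S$ of a homogeneous harmonic polynomial of degree $j$. Let $G_j$ be the Gegenbauer polynomial of degree $j$ for this sphere, normalized by $G_j(1)=1$. The following facts can be found in [1, Chapter 2].

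**(H1)** Harmonics of different degrees are orthogonal in $L_2(\mathbb S)$. The harmonic expansion of a function in $C^\infty(\mathbb S)$ converges to it uniformly.

**(H2)** (Funk–Hecke.) If $h$ is a harmonic of degree $j$ and $x\in\mathbb S$, then the average of $h$ over $\{x'\in\mathbb S:\langle x,x'\rangle=\tau\}$ is $G_j(\tau)h(x)$.

**(H3)** (Laplace.) If $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{\ell-1}$, then $G_j(\tau)=\mathbb E\,(\tau+\mathrm i\,\omega\sqrt{1-\tau^2})^j$ for $|\tau|\le1$. In particular,

$$|G_j(\tau)|\le\mathbb E\,\big(1-(1-\tau^2)(1-\omega^2)\big)^{j/2}.$$
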